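# Faster Approximation Schemes for Energy Minimization in Relay Networks with Fast Sleep Modes

Claude

*Autonomous unpublished manuscript*

*Abstract*—**We study the choice of a cooperation set in a two-hop network with known channel gains and $M$ relay nodes (RNs) that can fall asleep within a frame. The relaxation based algorithm of Wu, Shroff and Niu has ratio $1+\delta$, where $\delta$ measures how unequal the RNs are and can be arbitrarily large. We obtain ratio $1+\epsilon$ on every instance. For the subproblem with fixed source energy, to which their bound applies, a randomized algorithm succeeds with probability at least $1-\epsilon$ in $\tilde O(M+\epsilon^{-9/11})$ expected arithmetic operations. This is sublinear in $1/\epsilon$, unlike the known knapsack approximation schemes. For the full problem the bound is $\tilde O(M+\min\{M\epsilon^{-20/33},\epsilon^{-20/11}\})$. A deterministic algorithm for the full problem takes $\tilde O(M^{3/2}\epsilon^{-1/2})$ operations.**

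## I. Introduction

In a dense wireless network, keeping a radio switched on can cost as much energy as transmitting with it [2]. Cooperative relaying therefore involves a tradeoff. Each additional relay node (RN) in a beamforming group lowers the transmit power of the group. However, it draws circuit power, and the source must transmit strongly enough for it to decode. Selection rules that account for the overhead of cooperation were studied in [3].

Wu, Shroff and Niu [1] formulated this tradeoff as *energy minimization with fast mode transition* (EM-FMT). They split it into $M$ subproblems with fixed source energy. Their main guarantee [1, Proposition 2] is that a relaxation based algorithm (RBA) solves each subproblem within a factor $1+\delta$. Here $\delta$ is the smaller of two ratios: largest to smallest forward power gain, and largest to smallest circuit energy.

We know of no later improvement specific to this problem, but general tools apply. The subproblem combines two additive quantities, so an approximation scheme follows by standard knapsack methods [4], [5]. We do not claim its existence as new. The same reciprocal term occurs in the packing while traveling problem [6], for which [7] approximates the gain over an empty tour in time $O(M^3/\epsilon)$. Knapsack itself can be approximated in time $\tilde O(M+\epsilon^{-2})$ [8], [9]. Chen, Lian, Mao and Zhang [10] recently obtained $\tilde O(M+\epsilon^{-\kappa})$, where $\kappa$ is the exponent of $(\min,+)$-convolution, now known to be below two [11]. Since $\kappa\ge1$, the bound for even one such call is at least linear in $1/\epsilon$, whatever progress is made on convolution.

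This paper makes three contributions. First, we give a short deterministic scheme for EM-FMT whose time depends on the accuracy as $\epsilon^{-1/2}$. Second, we give two ways to merge lists of candidate sets. In one, the error does not grow with the number of parallel merges. The other approximates the $(\min,+)$-convolution of two envelopes of parabolas at $N$ points in expected time $\tilde O(N^{14/9})$. Third, we combine them into a randomized scheme that takes expected time $\tilde O(M+\epsilon^{-9/11})$ on the subproblem, and time near-linear in $M$ on the full problem.

Several ingredients are borrowed. Approximating a convex curve by $O(\epsilon^{-1/2})$ pieces is classical [12]. We use the idea of a knapsack core [13], Bringmann's two-level color coding [14], dependent rounding [15], and witness isolation by sampling [16]. Counting modulo a random prime while tracking false matches through successive scales is due to Chi, Duan, Xie and Zhang [17]. Their $\tilde O(N^{3/2})$ algorithm needs monotone sequences with entries $O(N)$. Ours can vary by $\Theta(N^2)$, which we handle by grouping indices according to slope.

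Section II recalls the model. Section III develops the algorithms, Section IV compares their guarantees, and Section V concludes. The longer proofs are in the appendices.

## II. System Model

### A. Communication process

We use the model of [1]. RN $i\in\{1,\dots,M\}$ has nonzero gain $g_i$ from the source and $h_i$ to the destination, both known in the current frame. The source broadcasts to a nonempty cooperation set $\mathcal C$, whose members decode and then beamform to the destination. All other RNs sleep.

### B. Energy consumption model

The rate requirement determines constants $\omega_i$ and $\omega_d>0$. Reaching RN $i$ costs the source $s_i=\omega_i/|g_i|^2$, and keeping it awake costs $E_i^c\ge0$. EM-FMT asks for the minimum, denoted OPT, of

$$H(\mathcal C)=\max_{i\in\mathcal C}s_i+\frac{\omega_d}{\sum_{i\in\mathcal C}|h_i|^2}+\sum_{i\in\mathcal C}E_i^c .\tag{1}$$

We allow any $s_i\ge0$ and set $H(\emptyset)=\infty$. The *subproblem* of [1, Eq. (6)] is the case $s_i\equiv0$. It is already NP-hard, by the argument of [6]. If $|h_i|^2=E_i^c=x_i$ and $\omega_d=X^2$, a set with sum $A$ has energy $2X+(A-X)^2/A$, so Subset Sum reduces to it.

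Running times count comparisons and arithmetic operations, including square roots and floors. Floors are applied only to numbers bounded by a polynomial in $M/\epsilon$. The notation $\tilde O$ hides powers of $\log(2M/\epsilon)$. We write $x(S)=\sum_{i\in S}x_i$.

## III. Fast Mode Transition

### A. Problem formulation

We first replace (1) by a smooth objective with an additive error target.

The best single RN has energy $U_0\in[\mathrm{OPT},M\cdot\mathrm{OPT}]$, as one sees by keeping only the largest $|h_i|$ in an optimal set. Hence one of the numbers $U=2^{-j}U_0\ge U_0/M$ satisfies $U/2<\mathrm{OPT}\le U$. Take $U$ as the unit of energy, delete RNs with $s_i>1$, and put $w_i=\min\{|h_i|^2/\omega_d,1/\epsilon\}$.

An optimal set has a subset $\mathcal C^\circ$ with $1\le w(\mathcal C^\circ)\le2/\epsilon$ whose energy, computed with $1/w(\mathcal C^\circ)$ as the middle term, is at most $\mathrm{OPT}+\epsilon$. Take the set itself if its total is below $1/\epsilon$, and otherwise a minimal subset of total at least $1/\epsilon$. Choose a power of two $B\in[1,2/\epsilon]$ with $B\le w(\mathcal C^\circ)\le2B$. Define the *weight*, *cost* and *ratio* of RN $i$ by

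$$a_i=\frac{w_i}{4B},\qquad c_i=\frac{E_i^c}{256},\qquad \rho_i=\frac{c_i}{a_i}.$$

Then $a(\mathcal C^\circ)\in[1/4,1/2]$. Delete RNs with $a_i>1$, and round each $s_i$ up to a multiple of $\epsilon$.

Let $256\phi(x)=1/(4Bx)$ on $[1/4,1/2]$. Extend $\phi$ to a continuously differentiable function on $\mathbb R$ with $\phi''=1$ outside this interval. The second derivative of $1/(4Bx)$ is at most $256$ for $x\ge1/8$. Therefore:

- $\phi$ is convex and $\phi'$ is 1-Lipschitz.
- $\phi$ is minimized at some $x_*\in[1/2,1]$, and $\phi'\ge-1$ on $[0,\infty)$.
- $256\phi(x)\ge1/(4Bx)$ for $x\ge1/8$, and $256\phi(x)\ge2$ for $x\le1/8$.

Put $\hat H(\mathcal C)=\max_{i\in\mathcal C}s_i+256\,[c(\mathcal C)+\phi(a(\mathcal C))]$, where an empty maximum is zero. Then $\hat H(\mathcal C^\circ)\le\mathrm{OPT}+2\epsilon$, and $\hat H(\mathcal C)<2$ implies $H(\mathcal C)\le\hat H(\mathcal C)$.

We try all $\tilde O(1)$ pairs $(U,B)$ and return the best set found under the original $H$, including the best single RN. It suffices to find, for the correct pair, a set with

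$$\hat H(\mathcal C)\le\hat H(\mathcal C^\circ)+\tilde O(\epsilon).\tag{2}$$

Dividing $\epsilon$ by a polylogarithmic factor at the outset then gives ratio $1+\epsilon$.

### B. Smoothness

For $0\le\Lambda\le1$, let $\mathcal P_\Lambda$ consist of the functions $\psi$ on $\mathbb R$ whose derivative is 1-Lipschitz and at least $-\Lambda$. Define $\phi_\Lambda\in\mathcal P_\Lambda$ by $\phi_\Lambda(1)=\phi(1)$ and $\phi_\Lambda'=\max\{\phi',-\Lambda\}$. Then $\phi_\Lambda\le\phi$, with equality wherever $\phi'\ge-\Lambda$.

Write $\Phi_\psi(S)=c(S)+\psi(a(S))$, and call $\lambda=-\psi'(a(S))$ the *price* of $S$. For any set $T$, with $d=a(T)-a(S)$,

$$\Phi_\psi(T)-\Phi_\psi(S)\le c(T)-c(S)-\lambda d+d^2/2.\tag{3}$$

A *family* is a list of sets, each stored by its weight, its cost, and pointers to the sets from which it was formed. For families on disjoint RNs, let $\mathcal F+\mathcal G=\{S\cup T:S\in\mathcal F,\ T\in\mathcal G\}$. Put $v_\psi(\mathcal F)=\min_{S\in\mathcal F}\Phi_\psi(S)$.

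With $\Lambda$ fixed, $\mathcal F$ *replaces $\mathcal G$ with loss $\zeta$* if $v_\psi(\mathcal F)\le v_\psi(\mathcal G)+\zeta$ for all $\psi\in\mathcal P_\Lambda$. Since $\mathcal P_\Lambda$ is closed under translation of the argument, such a replacement can be made inside a sum of families. Successive losses add.

**Lemma 1.** *Let $S$ have price $\lambda$, and let $|y-a(S)-\lambda/2|\le\eta$. If $c(T)+(a(T)-y)^2\le c(S)+(a(S)-y)^2+\zeta$, then $\Phi_\psi(T)\le\Phi_\psi(S)+\zeta+2\eta^2$.*

*Proof:* The hypothesis gives $c(T)-c(S)\le\zeta+\lambda d+2\eta|d|-d^2$. Apply (3) and $2\eta|d|-d^2/2\le2\eta^2$. ∎

### C. Sequential Insertion

Lemma 1 allows a grid of spacing about $\sqrt\epsilon$ in place of $\epsilon$.

> **Algorithm 1: Sequential Insertion**
>
> Input: a family $\mathcal F_0\ni\emptyset$ and at most $b$ further RNs $1,2,\dots$. Put $\eta=\sqrt{\epsilon/b}$.
>
> For each RN $t$ in turn:
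> 1. Form $\mathcal G=\mathcal F_{t-1}+\{\emptyset,\{t\}\}$.
> 2. Let $\mathcal F_t$ contain $\emptyset$ and, for each $y\in\eta\mathbb Z\cap[0,3]$, a minimizer of $c(S)+(a(S)-y)^2$ over $\mathcal G$.

Step 2 is a lower envelope computation for lines, so it takes time $\tilde O(|\mathcal F_{t-1}|+1/\eta)$.

**Lemma 2.** *For all $\Lambda\in[0,1]$ and $S\subseteq\{1,\dots,t\}$, we have $v_{\phi_\Lambda}(\mathcal F_t)\le v_{\phi_\Lambda}(\mathcal F_0+\{S\})+2\epsilon$.*

*Proof:* Consider one step and $\psi(x)=\phi_\Lambda(x+x_0)$ with $x_0\ge0$. We have $\phi_\Lambda(x)\le\phi(x_*)+(x-x_*)^2/2$, with equality for $x\ge x_*$. Hence a set of weight above $2$ is no better than $\emptyset$.

If $\emptyset$ is not optimal in $\mathcal G$, an optimal set thus has weight $a\le2$. Comparing it with $\emptyset$ in (3) shows that its price satisfies $-a/2\le\lambda\le1$. So $a+\lambda/2\in[0,3]$, and by Lemma 1 the step raises $v_\psi$ by at most $2\eta^2$. Apply this at each step, taking $x_0$ to be the weight of the part of $S$ not yet inserted. ∎

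**Proposition 1.** *For $0<\epsilon<1$, EM-FMT can be solved within a factor $1+\epsilon$ deterministically in time $\tilde O(M^{3/2}\epsilon^{-1/2})$.*

*Proof:* Sort the RNs by $s_i$ and run Algorithm 1 with $\mathcal F_0=\{\emptyset\}$ and $b=M$. Minimize $s_t+256\Phi_\phi(T)$ over all $t$ and $T\in\mathcal F_t$. Lemma 2, with $\Lambda=1$ and $t$ the last RN of $\mathcal C^\circ$, gives (2). ∎

### D. Merging Families

Let $\mathcal F,\mathcal G$ be families on disjoint RNs, and let $J$ be the set of RNs occurring in them. The pair is *$(\rho,R)$-local* if:

- both families contain $\emptyset$, and all weights in $\mathcal F+\mathcal G$ are at most $R$;
- all ratios of RNs in $J$ lie in $[\rho,\rho+R]$;
- either $J\in\mathcal F+\mathcal G$ or $\Lambda\le\rho+R$.

**Lemma 3.** *If $\psi\in\mathcal P_\Lambda$ and $S\notin\{\emptyset,J\}$ minimizes $\Phi_\psi$ over the sum of a $(\rho,R)$-local pair, then its price lies in $[\rho-R,\rho+2R]$.*

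*Proof:* Taking $T=\emptyset$ in (3) gives $\lambda\ge\rho-R/2$. If $J\in\mathcal F+\mathcal G$, taking $T=J$ gives $\lambda\le\rho+3R/2$. Otherwise $\lambda\le\Lambda\le\rho+R$. ∎

In the next two propositions, $0<\eta\le R$ and $N=R/\eta$. The numbers $|\rho|$, $R$ and $1/\eta$ are bounded by a polynomial in $M/\epsilon$. Each output is a subfamily of the sum, and contains $\emptyset$ and a heaviest member of the sum.

**Proposition 2 (pooled merge).** *From a $(\rho,R)$-local pair one can compute, in time $\tilde O(|\mathcal F|+|\mathcal G|+N^2)$, a family $\mathcal H$ of size at most $|\mathcal F|+|\mathcal G|+\tilde O(N^2)$ with the following property. For any number of such pairs on disjoint RNs, with common $\Lambda,R,\eta$, the sum $\sum_v\mathcal H_v$ replaces $\sum_v(\mathcal F_v+\mathcal G_v)$ with total loss $O(\eta^2\log(2N))$.*

**Proposition 3 (convolution merge).** *From a $(\rho,R)$-local pair one can compute, in expected time $\tilde O(|\mathcal F|+|\mathcal G|+N^{14/9})$, a family of size $O(N)$ that always replaces $\mathcal F+\mathcal G$ with loss $5\eta^2$.*

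Appendices A and B contain the proofs. The first merge suits many small pairs, and the second suits a few large ones.

### E. Tree Based Algorithm

For a set $I$ of RNs, define its *price cap* $\Lambda(I)$ as the least $\lambda$ for which

$$a(\{i\in I:\rho_i+a_i/2\le\lambda\})\ge1.$$

Set $\Lambda(I)=1$ if this value exceeds $1$ or does not exist. Let $\beta$ be an integer equal to a sufficiently large constant times $\log(2M/\epsilon)$, rounded up.

> **Algorithm 2: Tree Based Summary of $I$**
>
> 1. Put $\Lambda=\Lambda(I)$. Discard RNs with $\rho_i\ge\Lambda+a_i/2$. Call a remaining RN *small* if $a_i\le\sqrt\epsilon$. Otherwise call it *cheap* if $\rho_i+a_i/2<\Lambda$, and *marginal* if not.
> 2. Sort the small RNs by ratio. Their family consists of the prefixes of weight at most $2$, including $\emptyset$.
> 3. Sort the cheap RNs by ratio and put $\tau_i=(\rho_i+\sum_{j\le i}a_j)/2$, summing over cheap RNs. Give each marginal RN an independent uniform $\tau_i\in[0,1)$.
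> 4. Build one tree for the cheap RNs and one for the marginal RNs. The nodes are the dyadic subintervals of $[0,1)$ of length $r\ge\sqrt\epsilon$. A node *owns* RN $i$ if it contains $\tau_i$ and $r/2<a_i\le r$.
> 5. Each node splits its own RNs into $\beta^2$ groups. A cheap node puts them in separate groups. A marginal node makes $\beta$ independent uniformly random splittings. The family of a group consists of $\emptyset$ and its singletons.
> 6. Proceed from the leaves upward. For each splitting at a node, merge its group families one at a time. Take the union of the results over the splittings, and merge it with the families of the children. Use $R=\beta^3r$. If $r\le\epsilon^{2/11}$, use Proposition 2 with $\eta=\sqrt\epsilon$. Otherwise use Proposition 3 with $\eta=\sqrt{\epsilon r}$.
> 7. Merge the two root families and the small family by Proposition 3, with $\rho=0$, $R=2\beta^3+2$ and $\eta=\sqrt\epsilon$. Output the result $\mathcal F_I$.

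**Proposition 4.** *Algorithm 2 takes expected time $\tilde O(|I|+\epsilon^{-9/11})$. Its output has $\tilde O(\epsilon^{-1/2})$ members, each of weight $\tilde O(1)$, and uses only RNs of ratio below $3/2$. For each fixed $S\subseteq I$ with $a(S)\le1$, with probability at least $1-\epsilon/(2M)$, the output replaces $\{S\}$ with loss $\tilde O(\epsilon)$ for the cap $\Lambda(I)$.*

This is proved in Appendix C. Applying it to blocks of RNs ordered by source energy gives the main result, proved in Appendix D.

**Proposition 5 (main result).** *Let $0<\epsilon<1$, and let an EM-FMT instance have $M$ RNs and $D$ distinct values $s_i$. A randomized algorithm returns a nonempty set $\mathcal C$ that satisfies $H(\mathcal C)\le(1+\epsilon)\mathrm{OPT}$ with probability at least $1-\epsilon$. Its expected time is*

$$\tilde O\Big(M+\min\big\{D\,\epsilon^{-9/11},\ \epsilon^{-20/11},\ M\epsilon^{-20/33}\big\}\Big).$$

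*In particular, the subproblem takes expected time $\tilde O(M+\epsilon^{-9/11})$.*

## IV. Performance Comparison

The table lists worst-case guarantees, omitting logarithmic factors.

| Algorithm | Ratio | Subproblem | Full EM-FMT |
|---|---|---|---|
| RBA [1] | $1+\delta$ | $M$ | $M^2$ |
| Proposition 1, deterministic | $1+\epsilon$ | $M^{3/2}\epsilon^{-1/2}$ | $M^{3/2}\epsilon^{-1/2}$ |
| Proposition 5, randomized | $1+\epsilon$ | $M+\epsilon^{-9/11}$ | $M+\min\{M\epsilon^{-20/33},\epsilon^{-20/11}\}$ |

The dependence of RBA on $\delta$ is real. Take $\omega_d=1$ and two RNs with $(|h|^2,E^c)=(1,1)$ and $(2\delta,\delta)$, where $\delta\ge1$. RBA selects the second and spends more than $\delta$, while the first spends $2$.

Within the running time of RBA, up to logarithmic factors, Proposition 5 gives ratio $1+M^{-11/9}$ for the subproblem and $1+M^{-33/20}$ for the full problem. These comparisons are asymptotic. The logarithmic factors in Algorithm 2 are large, and we report no simulations.

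## V. Conclusion

The transmission energy of a beamforming group is a smooth function of its total gain. We used this to approximate EM-FMT within $1+\epsilon$ on all instances, and to solve its subproblem in expected time $\tilde O(M+\epsilon^{-9/11})$. We do not know whether the exponents in Proposition 5 are optimal, or whether they can be attained deterministically. The slow mode transition problem of [1] is not addressed here.

## Appendix A: Proof of Proposition 2

*Construction.* Put into $\mathcal H$ the vertices of the lower convex hull of the points $(a(S),c(S))$, $S\in\mathcal F+\mathcal G$. There are at most $|\mathcal F|+|\mathcal G|$ of them, found by merging the edge lists of the two hulls. They include $\emptyset$ and a heaviest set.

Let $L_t=2^t\eta$, and let $m\ge0$ be least with $L_m\ge R$. For each $0\le t<m$, do the following with $L=L_t$ and $\sigma=\eta^2/L$.

*Bucket $i$* of a family consists of its sets with weight in $[iL,(i+1)L)$. Consider minimizing $c(S)+(a(S)-z)^2/2$ over $\mathcal F$. If $z<z'$, every minimizer at $z$ is at most as heavy as every minimizer at $z'$, by adding the two optimality inequalities. Let $A_j$ be the least weight of a minimizer at $z=jL$.

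Call $(i,j)$ *active* if $[jL,(j+1)L)$ meets $[\rho-R,\rho+3R]$ and $\lfloor A_j/L\rfloor\le i\le\lfloor A_{j+1}/L\rfloor$. By monotonicity there are $O(R/L)$ active pairs.

For each active $(i,j)$, each nonempty bucket of $\mathcal G$, and each

$$\mu\in\sigma\mathbb Z\cap[(j-i-2)L,\ (j-i+2)L],$$

add to $\mathcal H$ the union of a minimizer of $c-\mu a$ in that bucket and one in bucket $i$ of $\mathcal F$, if the latter is nonempty. Minimizers are found by binary search on the hull of each bucket. This adds $O((R/L)^2L/\sigma)=O(N^2)$ sets for each $t$, which proves the size and time bounds.

*Two alternatives for each part.* Fix $\psi\in\mathcal P_\Lambda$. Let $S=\bigcup_vS_v$ be optimal in $\sum_v(\mathcal F_v+\mathcal G_v)$, with price $\lambda$. Parts with $S_v\in\{\emptyset,J_v\}$ already lie in $\mathcal H_v$ and are left unchanged. For any other part, Lemma 3 gives $\lambda\in[\rho_v-R,\rho_v+2R]$.

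Write $S_v=S'\cup S''$ with $S'\in\mathcal F_v$ and $S''\in\mathcal G_v$. By (3) and optimality, $S'$ minimizes $c+(a-z)^2/2$ over $\mathcal F_v$ at $z=a(S')+\lambda$. Fix $t<m$. Then $(i,j)=(\lfloor a(S')/L\rfloor,\lfloor z/L\rfloor)$ is active, and $|\lambda-(j-i)L|<L$.

Let $T(\mu)$ be the sets added for this pair and the bucket of $S''$. Put $d(\mu)=a(T(\mu))-a(S_v)$. Then $|d|<2L$ and

$$\lambda d-d^2/2\ \le\ c(T(\mu))-c(S_v)\ \le\ \mu d.\tag{4}$$

The left inequality comes from (3) and optimality, and the right from the choice of $T(\mu)$.

Thus $(\mu-\lambda)d\ge-L|d|$. The smallest grid value of $\mu$ is below $\lambda-L$, so there $d\le0$. The largest is above $\lambda+L$, so there $d\ge0$. Hence some consecutive values $\mu,\mu+\sigma$ give sets $T^-,T^+$ with displacements $d^-\le0\le d^+$.

Put $u_v^t=\min\{-d^-,d^+\}\le2L_t$. Suppose one of the two sets is chosen at random with mean displacement zero. By (4), the expected cost increase is at most

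$$\sigma\Pr(T^+)\,d^+\le\sigma u_v^t,$$

since $\Pr(T^+)d^+=-\Pr(T^-)d^-$.

For $t=m$, take instead the adjacent hull vertices whose weights enclose $a(S_v)$. A choice with mean displacement zero then does not increase the expected cost. For every $t\le m$ we have $d^+-d^-\le4L_t$.

*Coupling the choices.* Go through the parts in any order. Assign them to stage $0$ until their values $u_v^0$ sum to at least $8L_0$, then to stage $1$ until their values $u_v^1$ sum to at least $8L_1$, and so on. Stage $m$ takes all remaining parts. Each part will use the two alternatives of its stage. In a stage $t<m$ the sum is at most $10L_t$, so choices with mean displacement zero cost at most $10\eta^2$ in expectation.

Make the choices from the last nonempty stage down to stage $0$. We maintain that each chosen displacement has mean zero, and that after stage $t$ the total displacement $Y$ satisfies $|Y|\le4L_t$.

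In the last nonempty stage, start with fractional displacements $x_v=0$. In an earlier stage $t$, start with

$$x_v=-Y\,u_v^t\Big/\sum_{v'}u_{v'}^t,$$

where the sum is over that stage. Since $|Y|\le4L_{t+1}=8L_t$, we have $x_v\in[d_v^-,d_v^+]$. Also $\mathbb Ex_v=0$ and $Y+\sum_vx_v=0$.

Now use dependent rounding [15]. While two variables are interior to their intervals, move them by opposite amounts until one reaches an endpoint. Choose between the two directions with probabilities that preserve their means. Finally round the remaining interior variable, if any, without bias. Only this last move changes the sum, and by at most $4L_t$. The invariant follows.

At the end, $\mathbb EY=0$ and $|Y|\le4\eta$. By (3), the resulting member of $\sum_v\mathcal H_v$ has expected value at most $\Phi_\psi(S)+(10m+8)\eta^2$. ∎

## Appendix B: Proof of Proposition 3

Call an integer $p$ a *contact slope* of an integer sequence $F$ at $i$ if

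$$F(i+d)\le F(i)+pd+7d^2$$

for all $i+d$ in its domain. Given sequences $F_1,F_2,F_3$, a *triple* is $(i_1,i_2,i_3)$ with $i_1+i_2=i_3$. Its *residual* is $F_1(i_1)+F_2(i_2)-F_3(i_3)$. It is a *$V$-triple* if each $F_\nu$ has a contact slope in $V$ at $i_\nu$.

**Lemma 4.** *Let the three domains and a slope interval $\Sigma$ be intervals of $O(N)$ integers, with all numbers bounded by a polynomial in $M/\epsilon$. In expected time $\tilde O(N^{14/9})$ one can output triples of residual zero that cover every $i_3$ occurring in a $\{p\}$-triple of residual zero with $p\in\Sigma$.*

*Proof:* Only contact slopes in $\Sigma$ are considered, and all intervals constructed below are dyadic.

*Geometry.* The contact condition says that a line of slope $p-14i$ supports the points $(x,F(x)-7x^2)$ from above at $x=i$. So the pairs $(i,p-14i)$ form a monotone chain. Consequently:

(G) Inside a square of side $\ell\ge v$, the contact pairs $(i,p)$ meet $O(\ell/v)$ cells of the grid of side $v$.

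In particular there are $O(N)$ contact pairs. We list them from the upper hull and store them for orthogonal range searching.

Suppose $F$ has contact slopes in $V$ at both $i$ and $i'$, and $|i-i'|\le m\le|V|$. The two contact inequalities give, for every $\mu\in V$,

$$|F(i')-F(i)-\mu(i'-i)|\le8m|V|.\tag{5}$$

Let $n(V)$ count the index intervals of length $|V|$ in which $F_1$ or $F_2$ has a contact slope in $V$.

*Classes.* Cover $\Sigma$ by intervals of length $\ell_0\in[N^{2/9},2N^{2/9})$. Halve an interval $V$ as long as $|V|>1$ and $n(V)^2<N|V|^{5/2}$. For final intervals with $|V|=1$ and $n(V)^2<N$, try all pairs of indices. By (G), this costs $O(N^{3/2})$ in total.

Call the other final intervals *classes*. A class of length $\ell$, with $n=n(V)$, satisfies

$$N\ell^{5/2}\le n^2=O(N\ell^{5/2}).$$

The upper bound holds because $n$ is at most twice the count of the parent or, when $\ell=\ell_0$, because $n=O(N/\ell_0)$.

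By (G), there are $O(N^{1/2}\ell^{-9/4})$ classes of length $\ell$. We process each in expected time $\tilde O(N\ell^{5/2})$. The total is then $\tilde O(N^{3/2}\ell_0^{1/4})=\tilde O(N^{14/9})$.

*Groups.* Inside a class, continue halving $V$ as long as $|V|>1$ and $n(V)^2|V|^3>N\ell^4$. Call the final intervals *groups*. By (G), the subintervals of length $v$ satisfy

$$\sum_Vn(V)=O(n\ell/v)=O(N^{1/2}\ell^{9/4}/v).\tag{6}$$

The number of them that are halved is therefore $O(\min\{\ell/v,\ \ell^{1/4}v^{1/2}\})=O(\sqrt\ell)$. So there are $\tilde O(\sqrt\ell)$ groups.

*False triples.* Choose a uniformly random prime $q\in(\ell^2,2\ell^2]$. By Chebyshev's estimate, it divides a fixed nonzero polynomially bounded integer with probability $\tilde O(\ell^{-2})$. For each group $W$, we list the *false* $W$-triples, whose residual is a nonzero multiple of $q$.

A *box* consists of a slope interval $V$ and index intervals $I_1,I_2,I_3$ of a common length $m\le|V|$. We require that $I_3$ meets $I_1+I_2$, and that each $I_\nu$ contains an index $j_\nu$ at which $F_\nu$ has a contact slope in $V$. Choose these indices independently of $q$, and put

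$$\Delta=F_1(j_1)+F_2(j_2)-F_3(j_3)-(j_1+j_2-j_3)\min V.$$

By (5), every $V$-triple in the box has residual within $24m|V|$ of $\Delta$.

Start with the $O(n^2)$ boxes in which $V$ is the class and $m=\ell$. Keep a box only if $\Delta$ is within $24m|V|$ of a nonzero multiple of $q$. Refine each kept box with $m>1$ by halving its index intervals, and also halving $V$ unless $V$ is a group. This produces $O(1)$ boxes. No false triple is lost, so all of them appear at $m=1$, where we test them directly.

A fixed box passes the test with probability $\tilde O(m|V|/\ell^2)$. There are two kinds of boxes.

- For $m=|V|=v$, there are $O((n\ell/v)^2)$ boxes by (6). In expectation $\tilde O(n^2)$ are kept.
- For a group $W$ of length $w$ and $m<w$, there are $O((n(W)w/m)^2)$ boxes. In expectation $\tilde O(n(W)^2w^3/\ell^2)=\tilde O(N\ell^2)$ are kept, by the stopping rule for groups.

Summing over groups and scales, the listing takes expected time $\tilde O(N\ell^{5/2})$.

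*Counting.* Fix a group $W$, and let $X_\nu$ be the indices at which $F_\nu$ has a contact slope in $W$. For $X\subseteq X_1$, multiply

$$\sum_{i\in X}x^iy^{F_1(i)\bmod q}\quad\text{and}\quad\sum_{j\in X_2}x^jy^{F_2(j)\bmod q}$$

by the fast Fourier transform, in time $\tilde O(Nq)$. For each $i_3\in X_3$, this counts the $W$-triples with $i_1\in X$ and residual divisible by $q$. Subtracting the listed false triples leaves the count for residual zero. Giving the first polynomial coefficients $i$ yields the sum of their first indices in the same way, which identifies the triple when the count is one.

Taking $X=X_1$ shows which $i_3$ need a triple. Then sample $X$ with densities $1,1/2,1/4,\dots$, as in [16]. For each such $i_3$, one of these $O(\log(2N))$ densities isolates a triple with constant probability. Repeat until all are served, which takes $O(\log(2N))$ sweeps in expectation. Over all groups the expected time is again $\tilde O(N\ell^{5/2})$. ∎

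*Proof of Proposition 3:* Put $\mathcal F_1=\mathcal F$, $\mathcal F_2=\mathcal G$, and

$$f_\nu(x)=\min_{S\in\mathcal F_\nu}\Big\{\frac{c(S)}{\eta^2}+2\Big(x-\frac{a(S)}\eta\Big)^2\Big\}\quad(\nu=1,2),$$

$$f_3(x)=\min_{S\in\mathcal F+\mathcal G}\Big\{\frac{c(S)}{\eta^2}+\Big(x-\frac{a(S)}\eta\Big)^2\Big\}.$$

All three lie between $0$ and $2x^2$. Let $K$ consist of the $O(N)$ integers $k$ for which $k\eta$ is within $\eta$ of $[(\rho-R)/2,\ \rho/2+2R]$. The identity $2x^2+2y^2=(x+y)^2+(x-y)^2$ gives

$$f_1(i)+f_2(j)\ge f_3(i+j).\tag{7}$$

For $k\in K$, let $S_1\cup S_2$ attain $f_3(k)$, and put $\alpha_\nu=a(S_\nu)/\eta$. Choose integers with $i_1+i_2=k$ and $|(i_1-\alpha_1)-(i_2-\alpha_2)|\le1$. Call this the *ideal pair* for $k$. Its indices are within $(N+1)/2$ of $k/2$. So all ideal pairs lie in a known interval of $O(N)$ integers, on which we tabulate $f_1,f_2$ and their minimizers.

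By the same identity, the parabolas of $S_1$ at $i_1$ and of $S_2$ at $i_2$ sum to at most $f_3(k)+1$. Thus

$$f_1(i_1)+f_2(i_2)\le f_3(k)+1.\tag{8}$$

By (7), each of these parabolas exceeds its envelope at $i_\nu$ by at most $1$. Its slope there is within $2$ of $\xi=2(k-\alpha_1-\alpha_2)$. Hence, for integers $d$,

$$f_\nu(i_\nu+d)\le f_\nu(i_\nu)+\xi d+5d^2,\qquad f_3(k+d)\le f_3(k)+\xi d+d^2.\tag{9}$$

We compute integer sequences $Z_t$ on $K$, for decreasing $t\ge0$, satisfying

$$2^{-t}f_3(k)-2<Z_t(k)\le2^{-t}(f_3(k)+1).\tag{10}$$

For a sufficiently large $t=O(\log(2M/\epsilon))$, take $Z_t=0$. Given $Z_{t+1}$, call Lemma 4 with

$$F_1=\lfloor2^{-t}f_1\rfloor,\qquad F_2=\lfloor2^{-t}f_2\rfloor,\qquad F_3=2Z_{t+1}+e$$

for each $e\in\{-2,\dots,4\}$.

By (7), (8) and (10), the ideal pair has residual zero for one of these $e$. By (9) and (10), $p=\lfloor2^{-t}\xi\rfloor$ is a contact slope at all three of its indices. Indeed, for $d\ne0$, rounding adds at most $1+|d|$ to the bound for $F_1,F_2$, and at most $5+|d|$ to the bound for $F_3$. These slopes lie in a known interval of $O(N)$ integers.

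So some call returns a pair for $k$ whose value $F_1+F_2$ is at most that of the ideal pair. Let $Z_t(k)$ be the least value returned. Then (7) and (8) give (10).

At $t=0$, we have for each $k$ a pair with $f_1(i)+f_2(j)\le f_3(k)+3$. The union $T_k$ of its two minimizers satisfies

$$c(T_k)+(a(T_k)-k\eta)^2\le\eta^2\big(f_3(k)+3\big).$$

Output all $T_k$, together with $\emptyset$ and a heaviest set. By Lemma 3, an optimal set other than $\emptyset$ or $J$ has $a+\lambda/2$ within $\eta$ of some $k\eta$, $k\in K$. Lemma 1 bounds the loss by $5\eta^2$. ∎

## Appendix C: Proof of Proposition 4

*Locality.* By the definition of $\Lambda$, the cheap RNs have total weight below $1$, so $\tau_i\in[0,1)$. In a cheap subtree of length $r$, the ratios span at most $2r$. The total weight is at most $3r$: the first RN weighs at most $r$, and the others sum to at most $2r$. In particular, a cheap node owns at most six RNs. Both merges keep a heaviest set, so every cheap family contains the union of its members. Hence these merges are local, with $\rho$ the least ratio in the subtree.

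In a marginal subtree of length $r$, all ratios lie in $[\Lambda-r/2,\Lambda+r/2]$. A set formed there takes at most $\beta^2$ RNs from each node. Each of the at most $\beta$ levels thus contributes weight at most $\beta^2r$. These merges are local with $\rho=\Lambda-r/2$.

All retained ratios are below $3/2$, so the merges in Step 7 are local too.

*Loss.* By (3), removing a discarded RN from a set never increases $\Phi_\psi$ for $\psi\in\mathcal P_\Lambda$. So assume $S$ contains none.

The weight of the small part of $S$ lies between the weights of two consecutive prefixes from Step 2. Choose between them with the correct mean weight. The expected cost does not increase, because the prefixes are in order of ratio. The displacement is at most $\sqrt\epsilon$, so (3) gives loss at most $\epsilon/2$.

At most $2/r$ RNs of $S$ have weight in $(r/2,r]$. A given marginal node of length $r$ therefore owns at least $\beta$ of them with probability at most $2^\beta/\beta!\le2^{-\beta}$. If it owns fewer, each splitting separates them with probability at least $1/2$. There are at most $2/\sqrt\epsilon$ marginal nodes. So, except with probability $4\cdot2^{-\beta}/\sqrt\epsilon\le\epsilon/(2M)$, every node has a splitting with at most one RN of $S$ in each group.

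Fix such splittings. The sum of their group families, over all nodes of both trees, contains the part of $S$ that is not small. Follow this sum through Step 6. Each level consists of $\beta^2+O(1)$ rounds, in which every node performs at most one merge, on disjoint RNs. Taking the union with the other splittings only enlarges a family.

A round of pooled merges loses $\tilde O(\epsilon)$ by Proposition 2. A round of convolution merges loses $O(1/r)\cdot5\epsilon r=O(\epsilon)$. Including Step 7, the total loss is $\tilde O(\epsilon)$.

*Time.* A level of length $r$ has $\tilde O(1/r)$ merges. Apart from terms linear in the input sizes, its expected cost is

$$\tilde O\big(r^{-1}\cdot r^2/\epsilon\big)\quad\text{if }r\le\epsilon^{2/11},\qquad\tilde O\big(r^{-1}(r/\epsilon)^{7/9}\big)\quad\text{otherwise}.$$

Both are $\tilde O(\epsilon^{-9/11})$. The same bounds cover the total amount by which output sizes exceed input sizes.

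The initial families have total size $\tilde O(|I|+\epsilon^{-1/2})$. Each family is used as an input once, and the computation has depth $\tilde O(1)$. Hence all input sizes sum to $\tilde O(|I|+\epsilon^{-9/11})$. Step 7 costs a further $\tilde O(\epsilon^{-7/9})$ and gives the stated output size. ∎

## Appendix D: Proof of Proposition 5

*Prefix families.* Sort the RNs by $s_i$ and cut an initial part of the list into $n$ consecutive segments, as specified below. Run Algorithm 2 on each dyadic block of segments. There are at most $2n$ blocks, and each RN lies in $O(\log(2M))$ of them.

For $0\le k\le n$, the first $k$ segments are a disjoint union of at most $1+\log_2M$ blocks. Let $\Lambda_k$ be the least of their caps. Merge their summaries into $\mathcal F^{(k)}$ by Proposition 3, with $\rho=0$, $R=\tilde O(1)$ and $\eta=\sqrt\epsilon$. For $k=0$, put $\Lambda_0=1$ and $\mathcal F^{(0)}=\{\emptyset\}$. The expected time for all $k$ is $\tilde O(M+n\epsilon^{-9/11})$.

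Fix $k$, and let $S$ be the part of $\mathcal C^\circ$ in the first $k$ segments. The class $\mathcal P_{\Lambda_k}$ is contained in the class for each of these blocks. By Proposition 4 and a union bound, with probability at least $1-\epsilon$,

$$\mathcal F^{(k)}\text{ replaces }\{S\}\text{ with loss }\tilde O(\epsilon)\text{ for the cap }\Lambda_k.\tag{11}$$

We need this for only one $k$, determined by $\mathcal C^\circ$.

*First segmentation.* Let a segment consist of all RNs with the same rounded $s_i$, so that $n\le\min\{D,1/\epsilon+2\}$. For $k\ge1$, give $T\in\mathcal F^{(k)}$ the score $s+256\Phi_{\phi_{\Lambda_k}}(T)$, where $s$ is the source energy of segment $k$.

Take the last segment that meets $\mathcal C^\circ$. By (11) and $\phi_{\Lambda_k}\le\phi$, some score is at most $\hat H(\mathcal C^\circ)+\tilde O(\epsilon)$. This gives the first two time bounds.

*Second segmentation.* Use $n=\lfloor M/b\rfloor$ segments of size $b=\lceil\epsilon^{-7/33}\rceil$. For each $0\le k\le n$, run Algorithm 1 from $\mathcal F^{(k)}$ on the next $b$ RNs, or on as many as remain. Score the sets of each step as above, with $s$ the source energy of the RN just inserted.

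Consider the step that inserts the last RN of $\mathcal C^\circ$. By (11) and Lemma 2, some score is again at most $\hat H(\mathcal C^\circ)+\tilde O(\epsilon)$. The expected time is

$$\tilde O\Big(M+\frac Mb\,\epsilon^{-9/11}+M\sqrt{b/\epsilon}\Big)=\tilde O(M\epsilon^{-20/33}).$$

We use the segmentation with the smaller bound.

*Removing the cap.* Let $T$ have the least score, with associated index $k$ and source energy $s$. Write $\Lambda=\Lambda_k$.

Suppose $\phi'(a(T))<-\Lambda$. Then $a(T)<1$ and $\Lambda<1$. In the block whose cap is $\Lambda$, the RNs with $\rho_i+a_i/2\le\Lambda$ have total weight at least $1$. So one of them lies outside $T$, and we add it. Its source energy is at most $s$. The price of $T$ under $\phi_\Lambda$ is exactly $\Lambda$, so by (3) the value $\Phi_{\phi_\Lambda}(T)$ changes by at most

$$c_i-\Lambda a_i+a_i^2/2\le0.$$

Repeat until $\phi'(a(T))\ge-\Lambda$. This takes one scan of the block.

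Now $\phi_\Lambda(a(T))=\phi(a(T))$, so $\hat H(T)$ is at most the least score. This establishes (2), and Section III-A completes the proof. ∎
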